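# Filtered Prescribed Performance Leader Observers under Communication Link Faults: A Cycle Criterion for Finite-Time Blow-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed leader observer of Zhang, Jiang and Ma passes a prescribed performance barrier through first-order filters. This paper determines the leader-rooted directed networks on which the filtered barrier still enforces its bounds. For constant link weights, the bounds hold for all time, for all performance functions and all initial states inside the bounds, if and only if every directed cycle has the same weight product in both directions. For sign-preserving link faults with bounded derivatives, the bounds hold under every fault if and only if the followers form no directed cycle of length three or more. If such a cycle exists, almost every initial state inside the bounds is driven to finite-time blow-up by some fault, which may be large and fast. Neither criterion depends on the gains or the filter time constants. The proof constructs an accelerating periodic orbit of a billiard with oblique reflections and shows that an exact observer solution follows it.

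**Index Terms.** Multiagent systems (MASs), prescribed performance, distributed observer, communication link faults, finite escape time, billiards.

## I. Introduction

Prescribed performance control (PPC) confines an error between designer-chosen bounds by using a feedback that becomes infinite at the bounds [2]. Zhang, Jiang and Ma [1] apply it to leader estimation in a UAV-UGV team whose link weights are corrupted by faults. Their observer has an unusual feature: the barrier reaches the estimate only through a first-order filter. An error approaching its bound therefore bounces, and each bounce disturbs the neighbors. This paper asks on which networks infinitely many bounces can occur in finite time.

Several positive results are available for directed graphs. In detail, Bechlioulis and Rovithakis obtained prescribed performance synchronization on fixed leader-rooted graphs [3]. Chen et al. designed adaptive observers for time-varying link faults, without performance bounds [4]. More recently, Gkesoulis et al. allowed event-based broadcasting [5], and Zaccherini et al. constructed prescribed performance observers for switching directed graphs with a dwell time [6]. These PPC designs leave no uncompensated lag behind the barrier. The related funnel controllers are surveyed in [7].

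Less is known when such a lag is present. The filters come from dynamic surface control, whose guarantees are semiglobal [8]. Yu et al. showed that non-real Laplacian eigenvalues restrict the gains of linear second-order consensus [9], but a linear system cannot blow up. In [1], global boundedness is asserted under a spanning tree assumption, while the proof is carried out on a compact set. To our knowledge, no necessary and sufficient network condition has been given for a filtered barrier.

Compared with these works, this paper contributes the following results for the observer of [1].

1. If the time-varying weights satisfy Kolmogorov's cycle condition at each instant, every solution starting inside the bounds stays inside them for all time (Theorem 1).
2. If constant weights violate this condition, however slightly, there are performance functions for which finite-time blow-up occurs for all gains and filter constants. For a violating triangle, an open set of initial states blows up (Theorem 2).
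3. The observer tolerates every admissible fault exactly when the followers form no directed cycle of length at least three. Otherwise, a suitable fault causes blow-up from almost any initial state inside the bounds (Theorem 3).

Several ideas in the proofs have earlier sources. Rescaling nonreciprocal forces to obtain an energy appears in Ivlev et al. [10]. Accelerating closed billiard orbits were described by Khesin and Tabachnikov in pseudo-Euclidean geometry [11]. Billiard limits of steep Hamiltonian potentials are treated in [12], and the reflection rule below has the form of a move in the numbers game [13]. The main new step is the construction of an accelerating orbit for every set of weights that violates the cycle condition.

Section II states the model. Section III proves the three theorems. Section IV works out an example with the gains of [1], and Section V concludes.

## II. Preliminaries and Problem Formulation

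*Notation:* $\mathbf 1$ is the vector of ones, and $M_{\cdot i}$ is the $i$th column of $M$. For an index set $S$, $v_S$ is a subvector and $M_S$ a principal submatrix. Vector inequalities, and scalar functions applied to vectors, are understood componentwise.

### A. Graph theory

There are $n$ followers and one leader. The weight $a_{ij}\ge0$ is positive when follower $i$ receives from follower $j\neq i$, and $b_i\ge0$ is positive when $i$ receives from the leader. The associated Laplacian $L$ has entries $L_{ii}=b_i+\sum_j a_{ij}$ and $L_{ij}=-a_{ij}$.

If every follower is reachable from the leader, $L$ is a nonsingular M-matrix. In particular, its principal minors are positive, and $Ld>0$ for some vector $d>0$ [14, Ch. 6].

A *cycle* is a list of $m\ge3$ distinct followers $i_1,\dots,i_m$ with $a_{i_1i_2}a_{i_2i_3}\cdots a_{i_mi_1}>0$. It is *reversible* if

$$a_{i_1i_2}a_{i_2i_3}\cdots a_{i_mi_1}=a_{i_2i_1}a_{i_3i_2}\cdots a_{i_1i_m}.\tag{1}$$

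This is Kolmogorov's condition [15]. A *chord* is a link between two nonconsecutive nodes of the cycle.

**Lemma 1.** Suppose that every follower is reachable from the leader.

(a) If all cycles are reversible, each strongly connected component $S$ admits a positive diagonal $D$ such that $DL_S$ is symmetric positive definite. The matrix $D$ can be chosen as a smooth function of the positive weights.

(b) A shortest irreversible cycle has no chord.

*Proof.* (a) A one-way link inside $S$ would lie on a cycle violating (1), so all links in $S$ are two-way. Define $D=\mathrm{diag}(d_i)$ by fixing one entry and imposing $d_ia_{ij}=d_ja_{ji}$ along a spanning tree. By (1), this identity also holds on the other links. Thus $DL_S$ is symmetric, and its principal minors are positive.

(b) Suppose that $a_{ij}>0$ is a chord. Let $\pi_1,\pi_2>0$ be the weight products along the cycle from $i$ to $j$ and from $j$ to $i$. Let $\bar\pi_1,\bar\pi_2$ be the reversed products. Shorter cycles are reversible, so $a_{ij}\pi_2=a_{ji}\bar\pi_2$. Hence $a_{ji}>0$, and likewise $a_{ji}\pi_1=a_{ij}\bar\pi_1$. Multiplying gives $\pi_1\pi_2=\bar\pi_1\bar\pi_2$, a contradiction. ∎

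### B. Communication fault model

Let $\mathcal L$ be the nominal Laplacian. Let $\mathcal L^f(t)$ be the Laplacian of the faulty weights $a_{ij}+\Delta a_{ij}(t)$ and $b_i+\Delta b_i(t)$. The assumptions follow [1].

**Assumption 1.** Every follower is reachable from the leader.

**Assumption 2.** The functions $\Delta a_{ij}$ and $\Delta b_i$ are bounded and have bounded continuous derivatives.

**Assumption 3.** Positive weights remain positive, and zero weights remain zero.

A fault satisfying Assumptions 2 and 3 is called *admissible*.

### C. Observer model

The leader is a double integrator with continuous input $u_0(t)$. Let $y,z\in\mathbb R^n$ be the errors of the followers' estimates of its position and velocity. A *performance function* is a smooth nonincreasing function on $[0,\infty)$ with a positive limit. Given such functions $\rho_1,\dots,\rho_n$, put

$$\xi=\mathcal L^fy,\qquad e_i=\frac{\xi_i}{\rho_i},\qquad \phi_i=\frac{\psi(e_i)}{\rho_i},$$

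where

$$U(r)=\tfrac12\operatorname{artanh}^2r,\qquad \psi(r)=U'(r)=\frac{\operatorname{artanh}r}{1-r^2}.$$

The vector $\phi$ is denoted $R\varepsilon$ in [1]. In error coordinates, the observer [1, Eq. (20)] reads

$$\begin{aligned}
\dot y&=z+\bar\alpha_1,& \Sigma_1\dot{\bar\alpha}_1&=-\bar\alpha_1-K_1\phi+\Gamma\mathcal L^{-1}\xi,\\
\dot z&=\bar\alpha_2-u_0\mathbf 1,& \Sigma_2\dot{\bar\alpha}_2&=-\bar\alpha_2-HK_2\mathcal L^fz-H\mathcal L^{\mathsf T}P\phi .
\end{aligned}\tag{2}$$

Here $\Gamma=\mathrm{diag}(\dot\rho_i/\rho_i)$. The *gains* $K_1,K_2,H,P,\Sigma_1,\Sigma_2$ are constant positive diagonal matrices. The last two contain the filter time constants.

### D. Objectives

System (2) is defined where all $|e_i|<1$, and initial states are always taken in this set. A solution *maintains the prescribed performance* if it exists for all $t\ge0$, so that $|\xi_i(t)|<\rho_i(t)$ for all $i$ and $t$.

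A solution *blows up* at $T_*<\infty$ if it exists up to $T_*$ and, as $t\uparrow T_*$, the signal $\bar\alpha_1$ is unbounded and some $e_i$ has upper limit $1$ and lower limit $-1$. In that case even the position estimate has no continuous extension. The objective is to decide from the network whether this can happen.

## III. Main Results

This section first proves that reversibility is sufficient. It then constructs accelerating billiard orbits and transfers them to (2), for constant weights and for time-varying faults.

### A. Prescribed performance on reversible networks

The barrier enters both filters. It can be removed from the second by a change of variables of Byrnes-Isidori type. Let

$$K=\Sigma_1^{-1}K_1=\mathrm{diag}(k_i),\qquad B=\Sigma_2^{-1}H\mathcal L^{\mathsf T}PK^{-1},\qquad w=\bar\alpha_2-B\bar\alpha_1 .$$

Then

$$\dot w=-\Sigma_2^{-1}(w+B\bar\alpha_1+HK_2\mathcal L^fz)+B\Sigma_1^{-1}(\bar\alpha_1-\Gamma\mathcal L^{-1}\mathcal L^fy).$$

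With $\omega=(z,w)$ and $\bar\alpha_1=\dot y-z$, system (2) becomes

$$\ddot y=-K\phi+f(t,y,\dot y,\omega),\qquad \dot\omega=g(t,y,\dot y,\omega).\tag{3}$$

The maps $f$ and $g$ are affine in the state. Their coefficients are continuous and do not involve $\dot{\mathcal L}^f$. The coefficient $A_0$ of $\dot y$ in $g$ is constant.

**Lemma 2.** Under Assumptions 1–3, $y$ and $\omega$ are bounded on every bounded interval of existence.

*Proof.* The vector $y=(\mathcal L^f)^{-1}\xi$ is bounded because $|\xi_i|<\rho_i$. Hence $\omega-A_0y$ solves a linear equation with bounded coefficients and bounded input. ∎

**Theorem 1.** Suppose that Assumptions 1–3 hold and that, at each time, all cycles are reversible for the faulty weights. Then, for all gains, performance functions and leader inputs, every solution of (2) maintains the prescribed performance.

*Proof.* Suppose that a maximal solution ends at $T_*<\infty$. All constants below refer to $[0,T_*)$. Order the strongly connected components so that each receives only from itself, earlier components and the leader. We show inductively that, on each component $S$, the vector $v=(\bar\alpha_1)_S$ is bounded and $e_S$ stays in a compact subset of the open cube.

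By Lemma 2 and the induction hypothesis,

$$\dot\xi_S=\mathcal L^f_Sv+O(1),\qquad \dot v=-K_S\phi_S+O(1+|v|).$$

Take $D(t)=\mathrm{diag}(d_i(t))$ from Lemma 1, and define

$$E=1+\tfrac12v^{\mathsf T}D\mathcal L_S^fv+\sum_{i\in S}k_id_iU(e_i),\qquad Q=\xi_S^{\mathsf T}Dv,\qquad \Psi=\sum_{i\in S}|\psi(e_i)| .$$

We have $\frac{d}{dt}U(e_i)=\phi_i(\mathcal L^f_Sv)_i+O(|\psi(e_i)|)$. Since $D\mathcal L^f_S$ is symmetric, the terms of $\dot E$ that are bilinear in $\phi_S$ and $v$ cancel. Therefore

$$\dot E\le C_1(E+\Psi).$$

The barrier contributes $-\sum_i k_id_ie_i\psi(e_i)$ to $\dot Q$, and the other terms are $O(E)$. Since $r\psi(r)\ge\frac12\big(|\psi(r)|-\psi(\frac12)\big)$, it follows that

$$\dot Q\le C_2E-C_3\Psi,\qquad C_3>0.$$

Also $|Q|=O(\sqrt E)$. For large $C_4$, the function $V=E+(C_1/C_3)Q+C_4$ thus satisfies $V\ge E/2$ and $\dot V\le C_5V$. Hence $E$ is bounded, which completes the induction.

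Finally, $\bar\alpha_2=w+B\bar\alpha_1$ is bounded. The solution stays in a compact subset of the domain of (2), contradicting maximality. ∎

**Remark 1.** Links between different components are unrestricted. Theorem 1 concerns the performance bounds. It does not assert that the filter states are bounded uniformly on $[0,\infty)$.

### B. Accelerating orbits on irreversible networks

At high speed the barrier acts as a rigid wall. Given a matrix $M$ with positive diagonal, consider the following billiard in $[-1,1]^n$. A point moves with constant velocity $v$ until it meets a face $e_i=\pm1$. At this *impact of node $i$*, the velocity becomes

$$R_iv=v-2v_iM_{\cdot i}/M_{ii}.\tag{4}$$

An *accelerating orbit* is a trajectory on $[0,1]$ with two properties:

- It starts at an interior point $\bar e$ with velocity $\bar v\ne0$, and ends at $\bar e$ with velocity $\mu\bar v$, where $\mu>1$.
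- It meets the boundary finitely often, each time transversally and in exactly one face.

Let $W$ be the product of its reflections, so that $W\bar v=\mu\bar v$.

**Lemma 3.** Let $L$ be the Laplacian of constant weights that satisfy Assumption 1 and have an irreversible cycle. Then there is a vector $\varrho>0$ such that $M=\mathrm{diag}(\varrho)^{-1}L$ has an accelerating orbit with the following properties.

(a) All $\bar e_i$ are nonzero, and the orbit hits a pair of opposite faces.

(b) If there is an irreversible cycle of length three, then $\bar v$ has a $W$-invariant complement on which the powers $W^k$, $k\ge0$, are bounded.

*Proof.* Take a shortest irreversible cycle $\mathcal C$. It has no chord by Lemma 1. We construct the orbit in the coordinates $x_i=\varrho_ie_i$, where (4) holds with $L$ in place of $M$, and choose the half-widths $\varrho_i$ to fit it.

Number $\mathcal C$ cyclically and put

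$$p_i=\frac{2a_{i,i+1}}{L_{i+1,i+1}},\qquad q_i=\frac{2a_{i,i-1}}{L_{i-1,i-1}}.$$

An impact of node $i$ with incoming velocity $v_i=u$ reverses $v_i$, adds $p_{i-1}u$ to $v_{i-1}$, and adds $q_{i+1}u$ to $v_{i+1}$. It changes no other coordinate on $\mathcal C$.

Orient the cycle so that $\prod p_i>\prod q_i\ge0$. Positivity of the $2\times2$ principal minors and the inequality $a_{i,i+1}+a_{i,i-1}\le L_{ii}$ give

$$p_iq_{i+1}<4,\qquad \prod_ip_iq_{i+1}=\prod_i\frac{4a_{i,i+1}a_{i,i-1}}{L_{ii}^2}\le1.\tag{5}$$

The orbit will consist of *rounds*. Each round repeats the preceding one with velocities multiplied by $-\nu$ and durations divided by $\nu$, where $\nu>1$. The displacements then change sign from one round to the next. We place the faces so that $x_{\mathcal C}$ changes sign as well. Two rounds close the orbit with $\mu=\nu^2$.

*Step 1: A positive sequence.* Let $\ell\ge3$ be odd, and let $p_k>0$ and $q_k\ge0$ be $\ell$-periodic with $\prod_{k=1}^{\ell} p_k>\prod_{k=1}^{\ell} q_k$. We claim that there are $\nu>1$ and $c_k>0$, $k\in\mathbb Z$, such that

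$$p_kc_{k+1}=(\nu-1)c_k+\nu q_kc_{k-1},\qquad c_{k+\ell}=\nu c_k.\tag{6}$$

For $\nu\ge1$, let $r(\nu)$ be the spectral radius of the nonnegative matrix $T_\ell\cdots T_1$, where

$$T_k=\begin{pmatrix}(\nu-1)/p_k&\nu q_k/p_k\\1&0\end{pmatrix}.$$

At $\nu=1$ the product is antidiagonal, because $\ell$ is odd. Hence $r(1)=(\prod q_k/\prod p_k)^{1/2}<1$. The upper left entry of the product gives $r(\nu)\ge(\nu-1)^\ell/\prod p_k$, which exceeds $\nu$ for large $\nu$. By continuity, $r(\nu)=\nu$ for some $\nu>1$.

A nonnegative Perron eigenvector $(c_1,c_0)^{\mathsf T}$ now generates a nonzero nonnegative solution of (6). The recursion shows that $c_k>0$ implies $c_{k+1}>0$. Together with $c_{k+\ell}=\nu c_k$, this makes every term positive.

*Step 2: Cycles of odd length $\ell$.* Let impact $k$ occur at node $k$ modulo $\ell$, with incoming velocity $(-1)^{k-1}c_k$. Between impacts $k$ and $k+\ell$, this node is affected only by impacts $k+1$ and $k+\ell-1$. Its successive velocities, multiplied by $(-1)^k$, are

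$$c_k,\qquad c_k+p_kc_{k+1},\qquad c_k+p_kc_{k+1}-\nu q_kc_{k-1}=\nu c_k.\tag{7}$$

The last value agrees with the incoming velocity prescribed for impact $k+\ell$. All three values are positive, so each coordinate is strictly monotone between its own impacts.

Choose any positive flight times for one round. Let $2\varrho_k$ be the distance that $x_k$ travels between its impacts, and put $x_k=(-1)^{k-1}\varrho_k$ at impact $k$. This gives the orbit on $\mathcal C$.

*Step 3: Cycles of even length $\ell+1$.* By (5), the nodes can be labeled $1,\dots,\ell,*$ in cyclic order with $p_\ell q_*\le1$. Apply Step 1 to the nodes $1,\dots,\ell$, with $p_\ell$ replaced by $p_\ell p_*$ and $q_1$ replaced by $q_1q_*$. Below, $p_\ell$ and $q_1$ keep their original meanings. Define

$$\beta=\frac{\nu p_*c_1+q_*c_\ell}{1+\nu}>0,\qquad \gamma=\frac{p_*c_1-q_*c_\ell}{1+\nu},$$

$$\eta=\nu(q_1\gamma-c_1),\qquad \theta=c_\ell/\nu+p_\ell\gamma .$$

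Then

$$\beta+\gamma=p_*c_1,\qquad \beta-\nu\gamma=q_*c_\ell.\tag{8}$$

From $p_\ell q_*\le1$ and $p_*q_1<4$ we obtain

$$\nu\theta>(1-p_\ell q_*)c_\ell\ge0,\qquad \eta<\frac{\nu(3-\nu)}{1+\nu}\,c_1\le c_1.\tag{9}$$

A round consists of the impacts $1,2,\dots,\ell-1,*,\ell,*$. Node $k\ne *$ again has incoming velocity $(-1)^{k-1}c_k$. Divide the round into five stages of durations $\tau_1,\dots,\tau_5$. By (6) and (8), the following velocities obey (4) and lead into the next round with the factor $-\nu$.

| Stage | Begins at | $v_*$ | $v_1$ | $v_\ell$ |
|---|---|---|---|---|
| 1 | impact of $1$ | $\beta$ | $-c_1$ | $\theta$ |
| 2 | impact of $2$ | $\beta$ | $-c_1-p_1c_2$ | $\theta$ until the impact of $\ell-1$, then $\theta-q_\ell c_{\ell-1}$ |
| 3 | first impact of $*$ | $-\beta$ | $\eta$ | $c_\ell$ |
| 4 | impact of $\ell$ | $-\nu\gamma$ | $\eta$ | $-c_\ell$ |
| 5 | second impact of $*$ | $\nu\gamma$ | $-\nu c_1$ | $-\nu\theta$ |

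Nodes $2,\dots,\ell-1$ still satisfy (7), whatever the flight times. Since $\theta>0$, the coordinate $x_\ell$ decreases from its impact to its next impact, except possibly during stage 2 of the next round. It therefore stays strictly between its end values if $\tau_2$ is small relative to $\tau_1$ and $\tau_3$.

Set $\tau_3=1$. The other durations are chosen to accommodate nodes $1$ and $*$.

*Case $\gamma>0$.* By (9), choose $\tau_1\in(0,1)$ with $\eta<c_1\tau_1$. Take $\tau_2,\tau_4>0$ small enough that also $\tau_1+\tau_2<1$ and $\eta(1+\tau_4)<c_1\tau_1$. Define $\tau_5$ by $\nu\gamma\tau_5=\beta(\tau_1+\tau_2)$. By (8), $\tau_5\ge\tau_1$.

The coordinate $x_*$ descends from its upper to its lower face in stages 3 and 4, over the distance $2\varrho_*:=\beta+\nu\gamma\tau_4$. In stage 5 it rises by $\beta(\tau_1+\tau_2)<2\varrho_*$. It returns to the lower face exactly at the end of the next stage 2.

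The coordinate $x_1$ descends by at least $c_1\tau_1$ in stages 1 and 2, and again by at least that much in stage 5. In between, it rises by less than $c_1\tau_1$, if at all. So it stays strictly between its end values.

*Case $\gamma<0$.* Here $\eta<0$, so $x_1$ is monotone. Take $\tau_1=2$, $\tau_4=\beta/(\nu|\gamma|)$, $\tau_5=1$ and $\tau_2$ small. The coordinate $x_*$ descends by $\beta$ from its upper face in stage 3 and returns to that face in stage 4. It then descends by $2\varrho_*:=\nu|\gamma|+\beta(2+\tau_2)>\beta$ until its next impact.

*Case $\gamma=0$.* Again $x_1$ is monotone. Omit the second impact of $*$, which changes no velocity. Take $\tau_2$ small and the other durations equal to one. The coordinate $x_*$ descends, rests at an interior value, and descends again until its next impact. Let $2\varrho_*$ be the total descent.

In each case, define $\varrho_1,\dots,\varrho_\ell$ as in Step 2.

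*Step 4: Nodes outside the cycle.* Put $y_{\mathcal C}=L_{\mathcal C}^{-1}x_{\mathcal C}$, put $y_j=0$ for $j\notin\mathcal C$, and extend the orbit by $x=Ly$. At an impact of node $i$ only $\dot y_i$ jumps, so (4) holds in all coordinates.

During the flight after the impact of node 1, all velocities on $\mathcal C$ are nonzero. Choose a base point on this flight at which no coordinate on $\mathcal C$ vanishes. For $j\notin\mathcal C$, add a constant to $x_j$ so that it is nonzero at the base point, and take $\varrho_j>\max|x_j|$. Rescaling time to $[0,1]$ proves (a).

*Step 5: Triangles.* On the cycle coordinates, direct expansion gives the characteristic polynomial of $-R_3R_2R_1$ as

$$\chi(s)=(s-1)^3+s(s-1)\sum_ip_iq_{i+1}+s^2\prod_iq_i-s\prod_ip_i .$$

Thus $\chi(0)=-1$, $\chi(1)<0$, and $\chi(-1)=-8\det L_{\mathcal C}/\prod_{i\in\mathcal C} L_{ii}<0$. By Step 2, $\chi(s)=(s-\nu)\chi_1(s)$. The monic quadratic $\chi_1$ satisfies $\chi_1(\pm1)>0$ and $\chi_1(0)=1/\nu\in(0,1)$. Both of its roots therefore lie in the open unit disc.

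The matrix $W$ is similar to $(R_3R_2R_1)^2$ and fixes every vector supported outside $\mathcal C$. Its spectrum thus consists of the simple eigenvalue $\mu$, two eigenvalues in the open unit disc, and a semisimple eigenvalue $1$ of multiplicity $n-3$. This proves (b). ∎

### C. Finite-time blow-up for constant weights

Fix $M$ and an orbit from Lemma 3. In this subsection, suppose that

$$\mathcal L^f(t)=\kappa(t)\,\mathrm{diag}(\rho(t))\,M,\qquad 0\le t\le1,\tag{10}$$

for a smooth scalar function $\kappa>0$. Then $e=\kappa My$, and (3) becomes

$$\ddot e=-MG(t)\psi(e)+\tilde f,\qquad \dot\omega=\tilde g.\tag{11}$$

Here $G=\mathrm{diag}(\kappa k_i/\rho_i)$, and $\tilde f,\tilde g$ are affine in $(e,\dot e,\omega)$ with bounded continuous coefficients. The next lemma describes one lap at a speed of order $1/h$.

**Lemma 4.** There is $\delta>0$ such that the following holds for each $\bar\omega>0$ and all sufficiently small $h>0$. Suppose that, at a time $t_0\in[0,\frac12]$,

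$$e=\bar e+X,\qquad h\dot e=\bar v+Y,\qquad |(X,Y)|\le\delta,\qquad |h\omega|\le\bar\omega .$$

If $|\sigma|\le\delta$, the solution exists up to $t_1=t_0+(1+\sigma)h$ and passes within $h$ of every face hit by the orbit. Uniformly in these data,

$$\begin{aligned}
e(t_1)&=\bar e+W\big(X+\sigma\bar v+(1+\sigma)Y\big)+O(h),\\
h\dot e(t_1)&=\mu\bar v+WY+O(h),\\
h\omega(t_1)&=h\omega(t_0)+O(h).
\end{aligned}\tag{12}$$

*Proof.* Use the time $s=(t-t_0)/h$, with derivatives denoted by primes. For small $\delta$, the billiard trajectory with initial data $(\bar e+X,\bar v+Y)$ meets the same faces as the orbit, in the same order and uniformly transversally.

Its position after the last impact is $\mathcal R(\bar e+X+s(\bar v+Y))$. Here $\mathcal R$ is the composition of the affine reflections $e\mapsto e-2(e_i\mp1)M_{\cdot i}/M_{ii}$. The map $\mathcal R$ has linear part $W$, and $\mathcal R(\bar e+\bar v)=\bar e$. Hence the billiard satisfies the first two lines of (12) with no error.

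Split $[0,1+\sigma]$ into intervals that contain one impact each and whose endpoints are uniformly away from impacts. It suffices to show that an $O(h)$ discrepancy in $(e,e')$ at the start of such an interval remains $O(h)$ at its end.

Suppose that the impact is on $e_i=1$, with incoming velocity $u>0$ in that coordinate. The face $e_i=-1$ is treated symmetrically. On this interval the billiard keeps a distance $2\delta_0>0$ from all other faces. Stop the solution if it comes within $\delta_0$ of one of them, or if $|e'|+|h\omega|$ reaches a large fixed constant. Until then,

$$e''=-h^2G_{ii}\psi(e_i)M_{\cdot i}+O(h),\qquad (h\omega)'=O(h).$$

The vector $e-e_iM_{\cdot i}/M_{ii}$ has second derivative $O(h)$, and for the billiard it is affine in $s$. So only $e_i$ remains to be estimated.

The function $\mathcal E=\frac12(e_i')^2+h^2M_{ii}G_{ii}U(e_i)$ satisfies $|\mathcal E'|\le Ch(1+\mathcal E)$. Hence $\mathcal E=u^2/2+O(h)$, which keeps $e_i$ away from $1$ for each fixed $h$. Where $e_i\le1-h$, we have $h^2U(e_i)=O(h)$, and so $|e_i'|=u+O(h)$. The solution therefore enters the layer $e_i>1-h$ within time $O(h)$ of the billiard impact.

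Inside the layer, $h^2\psi(e_i)\ge\frac14h\log(1/h)$, so $e_i''<0$ for small $h$. There are thus at most two phases with $|e_i'|\ge u/2$, and each lasts at most $2h/u$. While $|e_i'|\le u/2$, the energy estimate gives $U(e_i)\ge c/h^2$ with $c>0$. Writing $\varepsilon=\operatorname{artanh}e_i$, we have

$$\psi(e_i)=\varepsilon\cosh^2\varepsilon\ge\varepsilon^3=(2U(e_i))^{3/2}.$$

Consequently $e_i''\le-c'/h$ with $c'>0$, and this phase also lasts $O(h)$.

The solution thus leaves the layer after time $O(h)$, and from then on $e_i'=-u+O(h)$. Throughout, $e$ is within $O(h)$ of the billiard, and $e'$ is within $O(h)$ of the segment joining its two velocities. For small $h$, the stopping conditions are therefore never met. ∎

The orbit may be unstable, so Lemma 4 cannot simply be iterated. However, its error decreases geometrically as the speed grows. This allows a Lyapunov-Perron argument with no hyperbolicity assumption.

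**Lemma 5.** For each small $h$, let a family of states of (11) be given at a time $t_0=O(h)$. Suppose that it depends continuously on $Z$ in a fixed closed ball about $0\in\mathbb R^{2n}$ and that, uniformly in $Z$,

$$(e,h\dot e)=(\bar e,\bar v)+Z+O(h),\qquad h\omega=O(1).\tag{13}$$

Then, for every sufficiently small $h$, the solution from one of these states blows up at $T_*=t_0+h\mu/(\mu-1)$.

*Proof.* Denote the $O(h)$ term in (13) by $\Delta_*(Z)$, and the value of $h\omega$ by $\Omega_*(Z)$. Choose $\bar\omega>0$ bounding $|\Omega_*|$. Put $h_k=h\mu^{-k}$, $t_{k+1}=t_k+h_k$, and

$$Z_k=\big(e(t_k)-\bar e,\ h_k\dot e(t_k)-\bar v\big),\qquad \Omega_k=h_k\omega(t_k).$$

For $|Z_k|\le\delta$ and $|\Omega_k|\le\bar\omega$, Lemma 4 with $\sigma=0$ expresses the flow as

$$Z_{k+1}=JZ_k+\Delta_k(Z_k,\Omega_k),\qquad \Omega_{k+1}=\Theta_k(Z_k,\Omega_k),\qquad J=\begin{pmatrix}W&W\\0&W/\mu\end{pmatrix}.\tag{14}$$

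The maps $\Delta_k$ and $\Theta_k$ are continuous. For small $h$, they satisfy $|\Delta_k|\le Ch\mu^{-k}$ and $|\Theta_k|\le(\bar\omega+Ch)/\mu\le\bar\omega$.

The matrix $J$ is invertible. Let $\Pi$ be its spectral projection for the eigenvalues in the open unit disc. For $k\ge0$, the matrices $J^k\Pi$ are bounded, and $J^{-k}(I-\Pi)$ grows at most polynomially.

Consider all tuples $\big(Z,(Z_k,\Omega_k)_{k\ge0}\big)$ whose entries lie in the closed balls specified above. This set is convex, and compact in the product topology. Define a map on it by

$$\begin{aligned}
\hat Z_k&=\sum_{j<k}J^{k-1-j}\Pi\Delta_j-\sum_{j\ge k}J^{k-1-j}(I-\Pi)\Delta_j,\\
\hat Z&=\hat Z_0-\Delta_*(Z),\qquad \hat\Omega_0=\Omega_*(Z),\qquad \hat\Omega_{k+1}=\Theta_k(Z_k,\Omega_k),
\end{aligned}$$

where $\Delta_j=\Delta_j(Z_j,\Omega_j)$. The series converge uniformly, and $\hat Z_k$ and $\hat Z$ are $O(h)$ uniformly in $k$. For small $h$, the map is therefore a continuous self-map. The Schauder-Tychonoff theorem gives a fixed point.

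The fixed point satisfies (14) and starts in the given family, so it describes an exact solution on $[t_0,T_*)$. Along it, $|\dot e(t_k)|\ge|\bar v|/(2h_k)\to\infty$. By Lemma 2, $\bar\alpha_1=\dot y-z$ is unbounded. In lap $k$, the solution also passes within $h_k$ of two fixed opposite faces. ∎

**Theorem 2.** Suppose that Assumptions 1–3 hold, that the faulty weights are constant (the fault may be zero), and that they have an irreversible cycle. Then there is a vector $\varrho>0$, depending only on these weights, with the following properties. Let $\rho_i=\varrho_i\rho_0$ for any performance function $\rho_0$, and let the gains, the leader input and $T>0$ be arbitrary.

(a) Some solution with $\bar\alpha_1(0)=\bar\alpha_2(0)=0$ blows up before time $T$.

(b) If there is an irreversible cycle of length three, all solutions from some open set of initial states blow up before time $T$. This set contains states with $\bar\alpha_1=\bar\alpha_2=0$.

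Consequently, for constant weights and any fixed gains, all solutions maintain the prescribed performance for all performance functions if and only if every cycle is reversible.

*Proof.* Apply Lemma 3 to $L=\mathcal L^f$. Then (10) holds with $\kappa=1/\rho_0$.

(a) At $t_0=0$, set both filter states to zero. Choose $y$ and $z=\dot y$ so that $(e,h\dot e)=(\bar e,\bar v)+Z$. Then $h\omega=(hz,0)=O(1)$, and Lemma 5 applies.

(b) Let $\mathcal X$ be the complement in Lemma 3(b). Give it the norm $\|X\|=\sup_{k\ge0}|W^kX|$, in which $W$ is nonexpansive. Introduce coordinates $h>0$, $\sigma\in\mathbb R$ and $X,Y\in\mathcal X$ by

$$e=\bar e-\sigma\bar v+X,\qquad \dot e=(\bar v+Y)/h.$$

Fix $\lambda\in(1/\mu,1)$, and take $\bar\omega$ larger than the bound on $|h\omega|$ in (a). Suppose that $h,\sigma,X,Y$ are small and $|h\omega|\le\bar\omega$. By (12), the coordinates after time $(1+\sigma)h$ satisfy

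$$h^+\le\lambda h,\qquad |\sigma^+|\le Ch,\qquad |h^+\omega^+|\le\bar\omega,$$

$$\|Y^+\|\le\lambda\|Y\|+Ch,\qquad \|X^+\|\le\|X\|+2\|Y\|+Ch .$$

Under iteration, $\sum h_k=O(h_0)$ and $\sum\|Y_k\|=O(h_0+\|Y_0\|)$. Hence all coordinates stay small if they start sufficiently small, and infinitely many laps are completed in time $O(h_0)$. Blow-up follows as in Lemma 5. Imposing the initial inequalities strictly gives the open set.

The final equivalence follows from (a) and Theorem 1. ∎

**Remark 2.** On an undirected network with a cycle, changing one direction of one link on that cycle by any amount violates (1). Theorem 2 therefore applies to arbitrarily small constant faults.

### D. Main result for communication link faults

The solutions in Theorem 2 start with a large velocity error and use particular widths. A time-varying fault removes both restrictions, because it can steer the observer onto the accelerating orbit.

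**Theorem 3.** Suppose that Assumption 1 holds. Fix any gains, performance functions and leader input.

(a) If the followers form no directed cycle of length at least three, every solution maintains the prescribed performance under every admissible fault.

(b) Otherwise, there are $n$ hyperplanes in $\mathbb R^n$ with the following property. Let $T>0$, and take any initial state such that $y(0)$ is off these hyperplanes and $|(\mathcal Ly(0))_i|<\rho_i(0)$ for all $i$. Then some admissible fault, vanishing near $t=0$ and for $t\ge T$, makes the solution blow up before time $T$.

*Proof.* Part (a) follows from Theorem 1, since (1) is vacuous.

For (b), choose constant weights on the given graph that have an irreversible cycle. The nominal weights will do after doubling at most one of them. Take $M$ and its orbit from Lemma 3. The matrix $L_*(t)=\mathrm{diag}(\rho(t))M$ is a Laplacian on the same graph and satisfies (10). The hyperplanes are $(My)_i=0$.

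We construct faults that lead from the initial state to a family (13) in time $O(h)$. Rescaling row $i$ of the Laplacian changes the size of the barrier force on node $i$, but not its sign. We therefore first find a path that respects these signs.

*Step 1: A polygonal path.* Call a polygonal path $\hat y(s)$ *feasible* if, whenever $\hat y_i'$ jumps, $(M\hat y)_i$ is nonzero and has the sign opposite to the jump.

From rest at a point with $(My)_i\ne0$, a feasible path can move $y_i$ alone and stop at any value where $(My)_i$ has the opposite sign. With at most two such moves, it reaches any value where $(My)_i\ne0$.

Treating $i=1,\dots,n$ in turn leads from $y(0)$ to a target $y^\dagger$, provided that finitely many affine functions of $y^\dagger$ are nonzero. These functions are nonzero at $y^\dagger=y(0)$. So a dense set of targets can be reached at rest.

Let $N=\mathrm{diag}(\operatorname{sign}\bar e_i)$. Put $y^\ddagger=M^{-1}(\bar e-\epsilon\bar v)$, with $\epsilon>0$ so small that $My^\ddagger$ lies in the open cube and $NMy^\ddagger>0$. Take $d>0$ with $Md>0$. The off-diagonal entries of $M$ are nonpositive, so $NMNd\ge Md>0$. A reachable $y^\dagger$ close to a large multiple of $-Nd$ therefore satisfies

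$$NMy^\dagger<0,\qquad N(y^\ddagger-y^\dagger)>0.$$

Move from $y^\dagger$ straight to $y^\ddagger$. There, change the velocity to $M^{-1}\bar v$ and continue to $M^{-1}\bar e$. The first of these two corners is feasible by the displayed inequalities. If the first segment is traversed fast enough, the second corner is feasible too, and every velocity component jumps there.

*Step 2: A smooth family.* Let the path begin with a rest, and let $[0,s_*]$ be its time interval. Smooth its corners with a narrow, even, nonnegative kernel, and put $F=-\hat y''$. On the support of $F_i$, the function $(M\hat y)_i$ is nonzero and $F_i(M\hat y)_i\ge0$. Near the last corner there is a closed interval on which no $F_i$ vanishes.

For $Z=(X,Y)$, add $m_1(s)M^{-1}X+m_2(s)M^{-1}Y$ to $\hat y''$. Here $m_1,m_2$ are smooth scalar functions supported in that interval, with

$$\textstyle\int m_1=\int(s_*-s)m_2=0,\qquad \int(s_*-s)m_1=\int m_2=1.$$

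For $Z$ in a small ball, the resulting path $\hat y^Z$ and force $F^Z$ retain the sign properties uniformly. At $s_*$ we have $(M\hat y^Z,M\hat y^{Z\prime})=(\bar e,\bar v)+Z$.

*Step 3: Realization by a fault.* Put $t=hs$ and

$$L^0=\vartheta_1(s)\mathcal L+\vartheta_2(s)L_*(t),\qquad e^0=\mathrm{diag}(\rho)^{-1}L^0y .$$

Choose smooth functions $\vartheta_1,\vartheta_2\ge0$ that never vanish together, as follows:

- Near $s=0$, let $(\vartheta_1,\vartheta_2)=(1,0)$.
- During the initial rest, lower $\vartheta_1$ to a small value, raise $\vartheta_2$ to a small value, and then lower $\vartheta_1$ to zero.
- On the final straight segment, raise $\vartheta_2$ so that it equals one near $s_*$.

For small $h$ and $Z$, the vector $e^0$ then stays in a fixed compact subset of the open cube whenever $y$ lies in a thin fixed tube around $\hat y^Z$.

In this tube, set $\mathcal L^f=\mathrm{diag}(\kappa_i)L^0$. Off the support of $F_i^Z$, take $\kappa_i=1$. On and near that support, define $\kappa_i$ by

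$$\psi(\kappa_ie_i^0)=\psi(e_i^0)+\frac{\rho_iF_i^Z(s)}{k_ih^2}.$$

The map $\psi:(-1,1)\to\mathbb R$ is an odd increasing diffeomorphism. On the support, $e_i^0$ is bounded away from zero and $e_i^0F_i^Z\ge0$. Hence $\kappa_i$ is smooth in $(s,y,Z)$, and there it satisfies $1\le\kappa_i<1/|e_i^0|$. In particular, $\mathcal L^f$ is bounded independently of $h$.

System (3) now gives

$$|y''+F^Z|+|(h\omega)'|\le Ch\,(1+|y'|+|h\omega|).$$

Initially, $y'$ and $h\omega$ are $O(h)$. By Gronwall's inequality, the solution stays in the tube on $[0,s_*]$ for small $h$, with $(y,y')=(\hat y^Z,\hat y^{Z\prime})+O(h)$ and $h\omega=O(h)$. The states at $t_0=hs_*$ thus form a continuous family satisfying (13).

Continue with $\mathcal L^f=L_*(t)$. For small $h$, Lemma 5 gives a $Z$ whose solution blows up at some $T_*<T$. Evaluate the $\kappa_i$ along this solution, so that they become $C^1$ functions of time alone. Between $T_*$ and $T$, return to $\mathcal L$ by a smooth convex combination. The resulting fault is admissible, and by uniqueness it produces the same solution. ∎

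**Remark 3.** The networks in Theorem 3(a) are those whose strongly connected components are single nodes or trees of two-way links.

**Remark 4.** Theorems 2 and 3 show that global boundedness of (2) does not follow from the assumptions of [1] for any choice of gains. The fault in Theorem 3(b) depends on the gains and on the initial state, and it may be large and fast. These results do not exclude a semiglobal statement, in which bounds on the fault and the initial state are fixed before the gains are chosen.

## IV. Illustrative Example

### A. Example conditions

Take three followers with $a_{12}=a_{23}=a_{31}=1$, no other links among them, and $b_i=1$. There is no fault, and $u_0=0$. The gains and the steady-state bound are those simulated in [1]:

$$K_1=2I,\quad K_2=50I,\quad H=P=I,\quad \Sigma_1=\Sigma_2=0.01I,\quad \rho_i\equiv0.1 .$$

### B. Example results

The origin is locally exponentially stable. Indeed, $\mathcal L$ is circulant, with eigenvalues $\Lambda\in\{1,(5\pm\mathrm i\sqrt3)/2\}$. The eigenvalues of the linearization of (2) are $100s$, where

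$$(s^2+s+2\Lambda)(s^2+s+\Lambda/2)+0.01|\Lambda|^2(s+1)=0.$$

Both quadratics are Hurwitz, since $s^2+s+c$ is Hurwitz when $(\operatorname{Im}c)^2<\operatorname{Re}c$. On the imaginary axis their moduli are at least $0.36$ and $0.3|s+1|$, respectively. This is seen by bounding the real part for small $|s|$ and the imaginary part for large $|s|$. Since $0.01|\Lambda|^2\le0.07<0.36\cdot0.3$, Rouché's theorem gives stability.

The cycle is nevertheless irreversible, with $p_k=1$ and $q_k=0$. Recursion (6) is solved by $c_k=\lambda^k$ and $\nu=\lambda^3$, where

$$\lambda^3=\lambda+1,\qquad \lambda\approx1.3247 .$$

Giving the flight after impact $k$ the duration $\lambda^{-k}$ makes the three widths equal. Theorem 2(b) therefore applies to $\rho_i\equiv0.1$.

From an open set of initial states, the errors rebound cyclically near the faces

$$e_1=1,\quad e_2=-1,\quad e_3=1,\quad e_1=-1,\quad e_2=1,\quad e_3=-1 .$$

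Their speed grows by a factor tending to $\lambda^6\approx5.40$ per lap, and the observer blows up in finite time. Linear analysis does not detect this failure. If any one link of the cycle is deleted, Theorem 3(a) rules out blow-up under every admissible fault.

## V. Conclusion

Whether the filtered barrier of [1] enforces its bounds globally is decided by the cycles of the network. With constant weights, it does so for all performance functions exactly when Kolmogorov's condition holds. Under arbitrary admissible link faults, it does so exactly when the followers form no directed cycle of length at least three. Faster filters change neither criterion.

Two questions are left open. One is whether given irreversible weights permit blow-up for every choice of widths. The other is whether longer irreversible cycles always produce an open set of blow-up solutions for suitable widths.
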